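# THE MAXIMUM LEAF NUMBER IS THE PRICE OF ADAPTATION IN GRAPH-UNIMODAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study finite-horizon regret in graph-unimodal bandits. Our benchmark is the regret of an oracle that knows the multiset of means but not their arrangement, plus the cost of one two-armed problem. For every connected graph $G$ on $K\ge3$ arms and every sufficiently large $T\ge K^4$, the best achievable ratio to this benchmark is $\Theta(\ell(G)\log T)$. Here $\ell(G)$ is the largest number of leaves in a spanning tree, and the constants are absolute. The upper bound is attained by one anytime, parameter-free policy that needs symmetric noise but no moments. Noise laws may differ across arms on trees and are shared on graphs with cycles. The policy combines multiscale tournaments, noisy binary search, and randomized audits of its own samples. For arbitrary arm-wise symmetric laws on any graph, it also has neighbor-local logarithmic regret with an explicit climbing term. Its neighbor coefficient matches the moment and gap powers of the Gaussian lower bound at every tail exponent.

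## 1 INTRODUCTION

In a graph-unimodal bandit, the means rise toward one best arm along the edges of a known graph. This structure is meant to make a large arm set behave like a small one. Asymptotically it does: only the best arm's neighbors contribute to the coefficient of $\log T$ (Combes & Proutiere, 2014a). Anonymous (2027) extend this localization to symmetric rewards with unknown centered $(1+a_j)$-th moments $M_j$. Their policy, APR-LOCAL, has regret
$$O\Big(\sum_{j\in\mathcal N(i^\star)}\big[\Delta_j+M_j^{1/a_j}\Delta_j^{-1/a_j}\big]\log T\Big)+C_{\rm climb}.$$
The last term is finite, but it is at least the sum of all gaps and comes with no lower bound. Such a guarantee does not tell us on which graphs a learner can exploit unimodality at a given horizon.

We answer this by comparison with an oracle that knows all the mean values and only has to locate them. The price of not knowing the values is governed by the maximum leaf number. It is $\Theta(\log T)$ on paths and cycles of any length. On a complete binary tree or a ladder, both of maximum degree three, it is $\Theta(K\log T)$, as on the complete graph.

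The upper bound faces two obstacles. First, the learner must search for peaks of every width and height, and certify its deletions, while losing only one logarithm in total. Second, a cycle can hide a narrow valley between good arms. Binary search can miss the valley while exploration keeps sampling it. We handle the first obstacle with a tournament whose chances of success add across scales. We handle the second with an audit that costs $O(1)$ expected pulls per sample.

Our contributions are:

1. The price of adaptation is determined up to absolute constants on every connected graph (Theorem 9).
2. An explicit function of the sorted gaps bounds both the regret of a parameter-free policy from above and the benchmark from below (Theorems 7 and 8).
3. The same policy has an explicit climbing term and neighbor coefficient $\Delta_j+M_j^{2/(1+a_j)}/\Delta_j$. This closes the gap in moment and gap powers that Anonymous (2027, Section G.5) leave for $a_j<1$.

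## 2 RELATED WORK

**Graph-unimodal bandits.** Yu & Mannor (2011) bound regret through degree and diameter when adjacent means are separated. OSUB (Combes & Proutiere, 2014a) and IMED-UB (Saber et al., 2021) are asymptotically optimal in parametric models. On an interval, Combes & Proutiere (2014b) prove an upper bound that sums over scales and is near-optimal for power-law peaks. Poiani et al. (2025) show that identifying a spike on a flat path takes a number of samples linear in $K$. Our comparison covers every gap profile and every graph.

**Oracles and adaptation.** Benchmarks that fix the means up to relabeling are standard in best-arm identification (Chen & Li, 2016). Known values permit bounded regret (Bubeck et al., 2013). Adaptation is provably costly for unknown smoothness (Hadiji, 2019) and for an unknown number of best arms (Zhu & Nowak, 2020). Our lower bound on the price places a construction of the latter kind on the leaves of a spanning tree.

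**Tools.** Medians of pair averages go back to Hodges & Lehmann (1963), and symmetry is known to allow Gaussian-type rates without moments (Novikov et al., 2023). Our tournament is related to sequential halving and bracketing (Karnin et al., 2013; Zhao et al., 2023). The weighted-median search follows Karp & Kleinberg (2007) and Emamjomeh-Zadeh et al. (2016). The audit is related to early-stopping coin tests (Lee & Valiant, 2021). The link between spanning-tree leaves and branch vertices goes back to Kleitman & West (1991). We prove the versions we use.

## 3 SETTING AND CONFIDENCE CONSTRUCTION

### 3.1 Graph-unimodal bandits with symmetric rewards

Let $G=(V,E)$ be a known connected graph with $K\ge3$ arms, and let $\ell=\ell(G)$ be the maximum number of leaves in a spanning tree. Every degree is at most $\ell$. Arm $i$ has i.i.d. rewards symmetric about $\mu_i$, which we call its mean even if no moment exists. Fix unknown positive scales with
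$$\mathbb P(|X_i-\mu_i|\le\sigma_i)\ge\tfrac12,\qquad \sigma=\max_i\sigma_i.$$

The mean vector is *unimodal*: it has a unique maximizer $i^\star$, of value $\mu^\star$, and every nonempty set $\{i:\mu_i\ge y\}$ is connected. This includes the model of Anonymous (2027) and agrees with it for distinct means. Write $\mathcal N(i)$ for the neighbors of $i$, $\Delta_i=\mu^\star-\mu_i$, and $R_T=\sum_{t\le T}\Delta_{I_t}$. The sharp upper bounds use the condition
$$G\text{ is a tree, or }X_i-\mu_i\text{ has the same law for all }i.\tag{1}$$
Throughout, $C$ denotes an absolute constant whose value may change.

### 3.2 The oracle and the gap profile

Let $\mathcal U(\mu)$ contain the unimodal rearrangements of $\mu$ on $G$. With Gaussian noise of variance $\sigma^2$, and with $h(x)=1+\sigma^2/x^2$, define
$$R_T^\circ(\mu)=\inf_\pi\max_{\nu\in\mathcal U(\mu)}\mathbb E_{\nu,\pi}R_T,\qquad H_T(\mu)=\max_{j\ne i^\star}\Delta_j\min\{T,h(\Delta_j)\}.$$
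The first quantity is the oracle regret. The second is the cost of the hardest single comparison with the best arm. For $\sigma=1$, the *price of adaptation* is
$$\rho_T(G)=\inf_\pi\ \sup_{\mu\text{ unimodal}}\ \frac{\mathbb E_{\mu,\pi}R_T}{R_T^\circ(\mu)+H_T(\mu)}.$$
Section 5 shows that $H_T$ cannot be dropped.

Sort the gaps as $0=d_1<d_2\le\dots\le d_K$. Let $D$ be the largest power of two for which $G$ contains a simple path on $D$ vertices, and let $\mathcal K=\{2,4,\dots,D\}$. Set
$$W_k(x)=\frac1k\sum_{j\le k}\min\Big\{1,\frac{(x-d_j)_+^2}{\sigma^2}\Big\},\qquad W_k=W_k(d_k),$$
$$\tau(x)=\sum_{k\in\mathcal K:\,d_k>x}\frac1{W_k},\qquad \Phi_T=\int_0^\infty\min\{T,\tau(x)\}\,dx.$$
The quantity $1/W_k$ plays the role of the time needed to halve a region consisting of the best $k$ arms. Note that $\Phi_\infty=\sum_{k\in\mathcal K}d_k/W_k$ and $\tau(0)\ge1/W_2\ge h(d_2)$.

### 3.3 Pair-average endpoints

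A *sample* $Y_i$ is the average of two fresh pulls of arm $i$. Given $s$ samples and $\lambda>0$, the *lower endpoint* is the supremum of those $y$ for which more than a fraction $1/2+\sqrt{\lambda/s}$ of the samples are at least $y$. The *upper endpoint* is defined symmetrically.

**Lemma 1 (Moment-free endpoints).** *Fix an arm $i$.*

(a) *For $x>0$, $\ \mathbb P(Y_i<\mu_i+x)=\mathbb P(Y_i>\mu_i-x)\ge\frac12+\frac1{16}\min\{1,x/\sigma_i\}$.*

(b) *For $0<x\le\sigma$, the median of $s$ samples misses $\mu_i$ by more than $x$ with probability at most $2e^{-sx^2/(128\sigma^2)}$.*

(c) *With probability at least $1-4e^{-2\lambda}$, the endpoints enclose $\mu_i$ and, if $s\ge1024\lambda$, both lie within $32\sigma_i\sqrt{\lambda/s}$ of it.*

## 4 AUDITED ELIMINATION ON SEGMENTS

### 4.1 Segments

A *segment* is a single vertex, or an induced path whose vertices all have degree at most two in $G$. Given a leader $c$, a segment not containing $c$ is ordered along its path. The segment containing $c$ is ordered cyclically: start at $c$, go to one end, and continue from the other end. We call this the *current order*.

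**Lemma 2 (Segment decomposition).** *One can compute from $G$ a partition of $V$ into at most $9\ell$ segments. For every segment $P$ and every $y\le\mu_c$, the set $\{u\in P:\mu_u<y\}$ is an interval in the current order.*

### 4.2 The search routine

The routine runs for at most $N\ge2K$ pulls and uses $\lambda=\lceil4\log N\rceil$. It maintains a set of active arms, a leader $c$, and a nondecreasing threshold $L$. Initially all arms are active, $c$ is arbitrary, and $L=-\infty$. Sampling a deleted arm makes no pull and returns $-\infty$.

The proof-only *bias* of an arm is $\epsilon_u=\mathbb P(Y_u<L)-\frac12$. By symmetry and Lemma 1, for $x>0$,
$$\mu_u\ge L\Rightarrow\epsilon_u\le0,\qquad \mu_u\le L-x\Rightarrow\epsilon_u\ge\tfrac1{16}\min\{1,x/\sigma\}.\tag{2}$$

**Expand$(z,B)$.** A query takes $B$ samples of an arm. It answers *low* if the arm is deleted or at least a fraction $1/2+2/\sqrt B$ of the samples are below $L$.

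In the segment of $z$, give weight one to each position from the start of the current order up to $z$. Repeat $10\lambda$ times: query a weighted median $u$; if it answers low, halve the weights at and after $u$; otherwise halve those at and before $u$. Run the mirror-image search from the end of the order to $z$. Pool both sets of answers. Delete every arm that has at least $\lambda$ low answers at or before it and at least $\lambda$ at or after it.

**Trim$(P,B)$.** Fix at most six seeds: the two ends of the path $P$; its first, middle and last active arms in the current order; and its *anchor*, if one has been assigned. Call Expand$(z,B)$ for each seed $z$.

**A round with budget $B=2^b$** has three steps.

1. *Tournament.* In each segment, process a complete binary tree of height $b$ from the leaves up. At a node of height $i$, draw an entrant uniformly from the segment's currently active arms. Take $2^i$ fresh samples of the entrant and of each child's winner. The largest median wins. Skip a segment once it has no active arm.
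2. *Certification.* Take $\lambda B$ fresh samples of each tournament winner. Whenever its lower endpoint exceeds $L$, make it the leader and raise $L$ to that endpoint.
3. *Trimming.* Call Trim$(P,B)$ on every segment.

**Audits.** In a segment without an anchor, each sample of an active arm $z$ is followed by an audit of $z$. The audit uses fresh samples, which are not themselves audited. Draw $U$ uniformly from $[0,1]$. After $m=1,2,4,\dots$ audit samples, compute
$$Z_m=\frac{\#\{\text{samples below }L\}-m/2}{\sqrt m}.$$
The audit *fires with length $m$* if $Z_m\ge2\sqrt\lambda$. Otherwise it continues if $U\lambda m\le1+(Z_m)_+^2$, and quits if not.

**Repairs.** A firing suspends the round for two stages.

1. Call Expand$(z,\lceil16m/\lambda\rceil)$ with audits still on. If one of these audits fires with a smaller length, abandon the call and restart this stage with the new arm and length. Ignore other firings.
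2. Make the final $z$ the anchor of its segment $P$. Call Trim$(P,B')$ for each power of two $B'\le\Sigma$ in increasing order, where $\Sigma$ is the clock defined next.

**Two clocks.** The *level* is the least power of two $k\ge1$ such that every segment has fewer than $4k$ active arms. It always lies in $\{1\}\cup\mathcal K$. The routine runs *local* rounds. Their budget starts at one, returns to one if the level has changed since the previous local round began, and doubles otherwise. Let $\Sigma$ be the total budget of the local rounds begun so far. After a local round in which $\Sigma$ first reaches or passes $2^j$, the routine inserts a *global* round with budget $2^j$. The search ends when a round leaves at most one active arm.

The analysis distinguishes three *errors*:

- a certification violates Lemma 1(c);
- an audit has $|Z_m-\epsilon_z\sqrt m|>\sqrt\lambda$;
- a call of Expand receives $\lambda$ wrong answers.

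An answer is *wrong* if it is low when $\mu_u\ge L$, or not low when $\epsilon_u\ge4/\sqrt B$. For the analysis, the run *halts* at the first error, at pull $N$, or when the search ends. The next three lemmas describe the run up to that time.

**Lemma 3 (Interval deletion).** *Always $\mu_c\ge L$, and every deleted arm has mean below $L$. Suppose $z$ lies in an interval $I$ of the current order, and each arm of $I$ is already deleted or has bias at least $4/\sqrt B$. Then a completed call Expand$(z,B)$ deletes $I$.*

**Lemma 4 (Multiscale ascent).** *There is an absolute constant $C_1\ge2^{12}$ with the following property. If a round starts at level $k$ and $BW_k(x)\ge C_1$, then with conditional probability at least $7/8$ the run halts or certification ends with $L\ge\mu^\star-x+64\sigma/\sqrt B$.*

**Lemma 5 (Constant-cost audit).** *An audit of an arm of bias $\epsilon$ takes at most $21$ samples in conditional expectation. If it fires with length $m$, then $\epsilon>0$ and $\lambda\le\epsilon^2m<18\lambda$. If $\epsilon>0$, then with conditional probability at least $\epsilon^2/(5\lambda)$ it fires or the run halts.*

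These lemmas control the search at every gap scale.

**Proposition 6 (Search counts).** *Run the search for $N$ pulls, playing the surviving arm once it ends.*

(i) *An error occurs with probability at most $N^{-4}$.*

(ii) *The expected number of these pulls made before the search ends is at most $C\ell\lambda\tau(0)$.*

(iii) *Under (1), for every $x>0$, the expected number of pulls with gap at least $x$ is at most $C\ell\lambda[\tau(x/2)+h(x)]$.*

### 4.3 Anytime policy and regret

Epoch $e\ge0$ has length $N_e=(2K)^{2^e}$, uses $\lambda_e=\lceil4\log N_e\rceil$, and starts with fresh samples. If the previous epoch left no nominee, it runs the search. If the search ends with one arm, that arm is played for the rest of the epoch and nominated.

If the previous epoch nominated $i$, the epoch *checks* $i$. Each cycle samples $i$ a total of $\lambda_e^2$ times and each remaining neighbor once. It then drops the neighbors whose upper endpoint is below the lower endpoint of $i$. Once all neighbors are dropped, $i$ is played for the rest of the epoch and nominated again. An unfinished search or check leaves no nominee. The only input to this policy is $G$.

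**Theorem 7 (Parameter-free finite-time regret).** *Under (1), for every $T\ge1$,*
$$\mathbb ER_T\le C\ell\,(\Phi_T+H_T)\log(KT),\tag{3}$$
$$\mathbb ER_T\le C\sum_{j\in\mathcal N(i^\star)}\Big(\Delta_j+\frac{\sigma_j^2}{\Delta_j}\Big)\log T+C\ell\,(\Phi_\infty+H_\infty)\log(K\tau(0)).\tag{4}$$
*Without (1), inequality (4) holds with $d_K\tau(0)$ in place of $\Phi_\infty+H_\infty$.*

*Proof sketch.* Integrating Proposition 6(iii) over $x$ bounds the regret of a search epoch. Once the epochs are long compared with $K\tau(0)$, the policy checks $i^\star$ with high probability and samples only its closed neighborhood. Section D gives the details. □

If $\mathbb E|X_j-\mu_j|^{1+a_j}\le M_j$, Markov's inequality permits $\sigma_j=(2M_j)^{1/(1+a_j)}$. The term $\sigma_j^2/\Delta_j$ then matches the Gaussian lower bound of Anonymous (2027, Theorem 7) up to an absolute constant, for every $a_j\in(0,1]$.

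The function $\Phi$ separates instances whose gaps agree within a factor of two. On a path, the profile $d_j=\sigma$ for $j\ge2$ has $W_k=1/k$ and $\Phi_\infty\asymp\sigma K$. The profile $d_j=\frac\sigma2(1+\log j/\log K)$ has $W_k\asymp1/k+1/\log^2K$ and $\Phi_\infty\asymp\sigma\log^3K$. On the second profile the climbing term in (4) is $O(\sigma\log^4K)$, whereas pulling every arm once already costs $\Omega(\sigma K)$.

## 5 INFORMATION BENCHMARK AND THE PRICE OF ADAPTATION

Knowing the means up to rearrangement does not avoid the cost $\Phi_T$.

**Theorem 8 (Oracle lower bound).** *For every connected graph, unimodal $\mu$ and $T\ge1$,*
$$\Phi_T\le528\,R_T^\circ+64\,H_T.$$
*If $d_K\le\sigma$ and $T\ge\sigma^2/d_2^2$, then also $H_T\le528\,R_T^\circ$.*

*Proof sketch.* Hide the best $D$ arms in nested dyadic blocks of a long path. Inside the block of size $k$, any policy needs order $1/W_k$ pulls before it can favor the correct half. The wrong halves are disjoint, so their costs add. See Section E. □

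**Theorem 9 (Price of adaptation).** *There are absolute constants $C,T_0$ such that, for every connected graph with $K\ge3$ and every $T\ge\max\{K^4,T_0\}$,*
$$C^{-1}\,\ell(G)\log T\ \le\ \rho_T(G)\ \le\ C\,\ell(G)\log T.$$

*Proof sketch.* The upper bound combines (3) and Theorem 8. For the lower bound, make half the leaves of a spanning tree poor and all other arms almost optimal. The oracle has constant regret. A competitive learner must test each poor leaf about $\log T$ times, since any one of them could be the peak. See Section F. □

**Table 1:** The price of adaptation on several graph families.

| Graph | Maximum degree | $\rho_T(G)$ |
|---|---|---|
| Path or cycle | $2$ | $\Theta(\log T)$ |
| $r$ paths joined at one end | $r$ | $\Theta(r\log T)$ |
| Complete binary tree or ladder | $3$ | $\Theta(K\log T)$ |
| Complete graph | $K-1$ | $\Theta(K\log T)$ |

The term $H_T$ is needed even on a three-arm path. For means $(0,-\eta,-1)$ with $\eta<1$, always playing the middle arm gives $R_T^\circ\le\eta T$. Letting $\eta\downarrow0$ shows that a policy with a finite ratio to $R_T^\circ$ alone never pulls the third arm. Gaussian history laws are mutually absolutely continuous, so this holds on every instance. Its regret on $(-1,0,1)$ is therefore at least $T$, while $R_T^\circ=O(1)$ by Section F.

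## 6 CONCLUSION

The asymptotic regret of a graph-unimodal bandit depends on one neighborhood. The finite-time price of adaptation depends on the maximum leaf number, and it is $O(\log T)$ on a graph family exactly when that number is bounded.

The price is a worst case over instances, and our hard instance has a nearly flat top. When $\ell$ is large, the results do not determine the optimal regret of each individual instance. We also leave open whether (3) holds on graphs with cycles when noise laws differ across arms.

## A CONFIDENCE AND DECOMPOSITION PROOFS

### A.1 Proof of Lemma 1

Let $\xi,\xi'$ be independent centered rewards. By symmetry, $Y_i-\mu_i$ has the law of $(\xi-\xi')/2$. Partition $[-\sigma_i,\sigma_i]$ into $r=\lceil\sigma_i/x\rceil$ intervals of length at most $2x$. By Cauchy–Schwarz, $\xi$ and $\xi'$ fall in the same interval with probability at least $1/(4r)\ge\min\{1,x/\sigma_i\}/8$. Symmetry also gives
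$$\mathbb P(Y_i\le\mu_i+x)=\tfrac12+\tfrac12\mathbb P(|Y_i-\mu_i|\le x).$$
Approaching $x$ from below proves (a). Part (b) is Hoeffding's inequality for the two indicators in (a).

For (c), put $t=\sqrt{\lambda/s}$. If the lower endpoint exceeds $\mu_i$, more than a fraction $1/2+t$ of the samples exceed $\mu_i$. This has probability at most $e^{-2\lambda}$. If $t\le1/32$, each sample exceeds $\mu_i-32\sigma_it$ with probability at least $1/2+2t$. The lower endpoint therefore falls below that value with probability at most $e^{-2\lambda}$. The upper endpoint is symmetric. □

### A.2 Proof of Lemma 2

*Step 1: few branch vertices.* Grow a spanning tree from a root. At each step, take a tree vertex with the most neighbors outside the tree and attach all of them as its children. At most $\ell$ vertices end up childless, so
$$\sum_v(\#\text{children}(v)-1)_+\le\ell-1.$$
Call a vertex with at least two children a *fork*. There are at most $\ell-1$ forks, with at most $2(\ell-1)$ children in total.

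Let $v$ have degree at least three in $G$, and suppose it is not the root, a fork, or a child of a fork. Just before $v$ was attached, every tree vertex had at most one outside neighbor. If $v$ then had two outside neighbors, it would have become a fork at the next step. So $v$ had a neighbor $w$ in the tree other than its parent.

The vertex $w$ had no children yet, and $v$ was its only outside neighbor. Hence $w$ stays childless, and $v$ is its last neighbor to join the tree. The map $v\mapsto w$ is thus injective, and there are at most $\ell$ such $v$.

*Step 2: the partition.* Call the root and all vertices of degree at least three *hubs*. There are at most $4\ell$ hubs, with at most $5\ell$ children. Every component left after removing the hubs is an induced path containing a child of a hub. These components and the individual hubs form at most $9\ell$ segments.

*Step 3: intervals.* The set $A=\{u:\mu_u\ge y\}$ is connected and contains $c$. If $c\notin P$, every arm of $A\cap P$ is joined within $A\cap P$ to an end of $P$. If $c\in P$, a simple path in $A$ from $u\in P$ to $c$ either stays in $P$, or leaves through one end and returns through the other. One of the two cyclic arcs between $u$ and $c$ then lies in $A$. In both cases, $A\cap P$ is the union of a prefix and a suffix of the current order. □

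## B COMPLETE PROOFS FOR THE SUBROUTINES

When a deleted arm is sampled, we imagine drawing a true sample and replacing it by $-\infty$. Lemma 1, and hence the first kind of error, refers to the true samples. Replacement can only lower medians and lower endpoints.

### B.1 Proof of Lemma 3

Error-free certifications give $\mu_c\ge L$. A call of Expand has fewer than $\lambda$ wrong answers. So an arm that it deletes has an arm of mean below $L$ at or before it, and another at or after it. By Lemma 2, its own mean is below $L$.

Let $a$ be the first arm of $I$. Each query in the first search halves at least half of the total weight. If the weight of $a$ is halved $r$ times, then $2^{-r}\le K(3/4)^{10\lambda}$. Since $\lambda\ge\log_2K$, this gives $r\ge3\lambda$.

Each of these halvings comes from a low answer at or before $a$, or from a non-low answer in $[a,z]\subseteq I$. The latter answers are wrong. Hence at least $2\lambda$ low answers lie at or before $a$. The mirror search gives the same count at or after the last arm of $I$. All of $I$ is therefore deleted. □

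### B.2 Proof of Lemma 4

Put $A=2^{11}$, $C_1=33A^2$ and $y=\mu^\star-x$. Since $W_k(x)\le1$, we have $B\ge A^2$. For heights $i$ with $A^2\le2^i\le B$, put $\delta_i=A\sigma2^{-i/2}\le\sigma$. We may assume that $L<y+\delta_b/2$ at the start of the round. All arms of mean at least $y+\delta_b/2$ then stay active during the tournaments.

*Step 1: some entrant is good.* Call an entrant at such a height $i$ *good* if its mean is at least $y+\delta_i$. Each draw selects any given active arm of its segment with conditional probability at least $1/(4k)$. The probability of completing the tournaments with no good entrant is thus at most $e^{-S}$, where
$$S=\frac1{4k}\sum_i2^{b-i}\,|\{u:\mu_u\ge y+\delta_i\}|.$$
For an arm with excess $g=\mu_u-y\ge\delta_b$, the least admissible $i$ with $\delta_i\le g$ satisfies $2^{-i}\ge\min\{1,g^2/\sigma^2\}/(2A^2)$. An arm with smaller excess contributes at most $A^2/B$ to the sum defining $W_k(x)$. Therefore
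$$S\ge\frac B{8A^2}\Big(W_k(x)-\frac{A^2}B\Big)\ge4.$$

*Step 2: its quality reaches the root.* Let the first good entrant have height $i$. For $j\ge i$, put $\eta_j=\delta_i2^{-(j-i)/4}/32$, so that $2\sum_j\eta_j<\delta_i/2$. The matches from this node to the root use fresh samples. By Lemma 1(b), all medians in these matches are accurate to the corresponding $\eta_j$, except with probability
$$\sum_{r\ge0}6\exp(-A^22^{r/2-17})\le1/16.$$
On this event, induction shows that the winner at height $j$ has mean at least $y+\delta_i-2\sum_{r=i}^j\eta_r$. In particular it is active, so its samples in the next match are not replaced. The final winner has mean at least $y+\delta_b/2$.

*Step 3: certification.* If that winner is deleted before its certification ends, $L$ already exceeds its mean. Otherwise Lemma 1(c) gives
$$L\ge y+\delta_b/2-32\sigma/\sqrt B\ge y+64\sigma/\sqrt B.$$
The total failure probability is at most $e^{-4}+1/16<1/8$. □

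### B.3 Proof of Lemma 5

Without an error, firing at $m$ implies $\epsilon\sqrt m\ge\sqrt\lambda$, and continuing at $m$ implies $\epsilon_+^2m<9\lambda$. Firing requires $m\ge16\lambda$, because $Z_m\le\sqrt m/2$. So a fired audit continued at $m/2$. This proves the bounds on $m$.

Continuing at $m$ costs $m$ samples and has probability at most
$$\frac{1+\mathbb E(Z_m)_+^2}{\lambda m}\le\frac{5/4+\epsilon_+^2m}{\lambda m}.$$
Sum over the at most $\lambda$ powers of two $m\le N$ with $\epsilon_+^2m<9\lambda$. The expected cost is at most $1+5/4+18\le21$.

Now let $\epsilon>0$. Unless the run halts, the audit fires whenever $U\le\epsilon^2/(4\lambda)$ and $Z_m\ge\epsilon\sqrt m/2$ at every checkpoint with $\epsilon^2m>4$. By Hoeffding's inequality, the second condition fails with probability at most $e^{-2}+e^{-4}+e^{-8}+\dots<1/5$. The two conditions are independent. □

## C COMPLETE PROOF OF THE SEARCH COUNTS

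*Proof of Proposition 6. Step 1: errors.* Before an error, $i^\star$ is active. A completed round therefore makes at least $B$ pulls at tournament leaves. So at most $N$ rounds begin, every round budget is at most $N$, and $\Sigma\le2N$. Including repairs, there are at most $7N^2$ certifications, audit checkpoints and calls of Expand.

By (2) and Hoeffding's inequality, a query is wrong with conditional probability at most $e^{-8}$. A call thus errs with probability at most $\binom{20\lambda}\lambda e^{-8\lambda}\le e^{-3\lambda}$. Each other test errs with probability at most $4e^{-2\lambda}$. The union bound gives $28N^{-6}\le N^{-4}$, proving (i).

Pulls after an error contribute at most one to any expected count. From now on we count only pulls before the run halts.

*Step 2: pulls per unit of budget.* A round with budget $B$ takes at most $124\lambda B$ samples per segment, apart from audits and repairs. Each has an audit of constant expected length.

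A firing of length $m$ starts a first repair stage of at most $Cm$ non-audit samples, because each restart at least halves the length. Their audits add a constant factor in expectation. Since $m$ is the length of the original audit, the total expected overhead per original sample is constant. The second repair stage occurs at most once per segment and takes at most $C\lambda\Sigma$ samples.

Hence, for any rule that stops at the end of a round, the expected number of pulls is at most $C\ell\lambda$ times the expected total budget of the rounds begun.

*Step 3: the local clock.* Suppose a round at level $k\ge2$ attains the conclusion of Lemma 4 with $x=d_k$. By (2), every arm with gap at least $d_k$ has bias at least $4/\sqrt B$. These arms form an interval in each segment, and at most $k-1$ arms have smaller gap.

If a segment has at least $2k$ active arms when its trimming starts, the middle one lies in this interval. Lemma 3 then deletes the interval. Every segment ends with fewer than $2k$ active arms, so the level drops.

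Once $B\ge C_1/W_k$, each round fails with conditional probability at most $1/8$, while the budget only doubles. The expected local budget spent at level $k$ is therefore at most $C/W_k$.

*Step 4: the global clock.* Fix $x>0$, and call an arm *bad* if its gap is at least $x$. Let $\Sigma_x$ be the local budget spent at levels with $d_k>x/2$. Step 3 gives $\mathbb E\Sigma_x\le C\tau(x/2)$.

A local round raises $\Sigma$ to at most $2\Sigma+1$. So no global round is skipped, and the total budget through the global round of budget $2^j$ is less than $2^{j+2}$.

A global round with $2^j>\Sigma_x$ starts at a level with $d_k\le x/2$, where $W_k(3x/4)\ge1/(16h(x))$. Put $B_x=16C_1h(x)$. Call such a round *decisive* if $2^j\ge B_x$ and its certification ends with $L\ge\mu^\star-3x/4$. By Lemma 4, each global round with $2^j>\max\{\Sigma_x,B_x\}$ is decisive or halts with conditional probability at least $7/8$.

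The expected total budget through the first decisive round is thus at most $C[\tau(x/2)+h(x)]$. By Step 2, the expected number of pulls through that round is at most
$$C\ell\lambda[\tau(x/2)+h(x)].\tag{5}$$
Let $t_x$ be the time at which its certification ends. From $t_x$ on, (2) shows that every bad arm has bias at least
$$\beta:=\frac1{64\sqrt{h(x)}}\ge\frac4{\sqrt{B_x}}.$$

For (ii), take $x=d_2$. The decisive round is then at level one, where every active arm is a seed. It deletes all suboptimal arms. Since $h(d_2)\le\tau(0)$, bound (5) proves (ii).

*Step 5: trees.* In a tree, every superlevel set meets a segment in a subpath. The smallest mean of a segment therefore occurs at one of its ends. If the segment has a bad arm, that end is a bad seed. The decisive round deletes all bad arms, and (5) proves (iii).

*Step 6: a common noise law.* Bias is now a nonincreasing function of the mean. Suppose the first repair stage completes with arm $z$ and length $m$. By Lemma 5, $\mu_z<L$, and every arm with $\mu_u\le\mu_z$ has bias at least
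$$\sqrt{\lambda/m}\ge4/\sqrt{\lceil16m/\lambda\rceil}.$$
By Lemmas 2 and 3, all such arms of the segment are deleted.

After $t_x$, these arms together with the bad arms of the segment form a sublevel set below $L$. This set is an interval containing the anchor. Consequently, *any trimming of an anchored segment that starts after $t_x$ with budget at least $B_x$ deletes all its bad arms.* Segments anchored before $t_x$ are thus cleared in the decisive round.

For any other segment, split the bad pulls after $t_x$ into three groups.

- *Before anchoring, up to the first firing on a bad arm.* Each audited bad sample fires or halts the run with conditional probability at least $\beta^2/(5\lambda)$. There are at most $5\lambda/\beta^2$ such samples in expectation, and their audits add a constant factor.
- *From that firing to anchoring.* The firing has length $m<18\lambda/\beta^2$. Just after it, a first repair stage with length at most $m$ is running. By Step 2, at most $Cm$ further pulls are expected before anchoring.
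- *After anchoring.* The clock $\Sigma$ is at least the budget of the decisive round. The second repair stage therefore reaches the least power of two that is at least $B_x$. This takes at most $C\lambda B_x$ pulls, and no bad arm survives it.

Each group costs at most $C\lambda h(x)$ in expectation. Summing over at most $9\ell$ segments and adding (5) proves (iii). □

## D DETAILED REGRET PROOF

**Lemma 10 (Gap sum).** $\ \sum_{j=2}^K(d_j-d_{j-1})\min\{T,h(d_j)\}\le4H_T$.

*Proof.* Let $a$ be the last index with $d_a\le\sigma/\sqrt T$. The terms with $j\le a$ sum to $Td_a\le H_T$. The remaining terms, if any, sum to at most
$$d_K+\frac{\sigma^2}{d_{a+1}}+\int_{d_{a+1}}^\infty\frac{\sigma^2}{x^2}\,dx.$$
Each of these three quantities is at most $H_T$. □

*Proof of Theorem 7. Step 1: search epochs.* Regret is the integral over $x>0$ of the number of pulls with gap at least $x$. For $x\in(d_{j-1},d_j]$, apply Proposition 6(iii) at $d_j$. The expected count before time $T$ is at most
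$$C\ell\lambda_e\big[\min\{T,\tau(x/2)\}+\min\{T,h(d_j)\}\big].$$
By Lemma 10, the epoch costs at most $C\ell\lambda_e(\Phi_T+H_T)$. Without (1), parts (i) and (ii) give the bound $C\ell\lambda_ed_K\tau(0)$ instead.

*Step 2: wrong nominees.* In a check epoch, Lemma 1(c) holds for all arms and sample sizes except with probability $4KN_ee^{-2\lambda_e}\le N_e^{-4}$. A suboptimal arm has a neighbor of at least equal mean, and that neighbor cannot be dropped on this event.

So every epoch $e$ nominates a suboptimal arm with probability at most $N_e^{-4}=N_{e+1}^{-2}$. Epochs that check a wrong arm, and checks with failed endpoints, cost at most $Cd_K\le CH_T$ in total.

*Step 3: checking the best arm.* With accurate endpoints, neighbor $j$ is dropped once it has $2^{14}\lambda_e(1+\sigma_j^2/\Delta_j^2)$ samples and $i^\star$ has $2^{14}\lambda_eh(\Delta_j)$ samples. Its number of pulls is therefore at most
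$$C\lambda_e(1+\sigma_j^2/\Delta_j^2)+Ch(\Delta_j)/\lambda_e.\tag{6}$$
The epoch costs at most $C\ell\lambda_eH_T$ before time $T$. The check needs at most $CK\lambda_e^3\tau(0)$ pulls to finish.

Every epoch begun by time $T$ has $N_e\le\max\{2K,T^2\}$, so the corresponding $\lambda_e$ sum to at most $C\log(KT)$. This proves (3).

*Step 4: the horizon-free term.* Checks occur only for $e\ge1$, and those $\lambda_e$ sum to at most $C\log T$. Multiplying (6) by $\Delta_j$ and summing gives the first term of (4), plus $C\ell H_\infty$.

By Steps 2 and 3, Proposition 6 and Markov's inequality, epoch $e+1$ searches with probability at most $CK\lambda_e^3\tau(0)/N_e$. Once $N_e\ge(K\tau(0))^2$, this is at most $C\lambda_e^3N_e^{-1/2}$. Hence
$$\sum_e\lambda_e\,\mathbb P(\text{epoch }e\text{ searches})\le C\log(K\tau(0)).$$
Step 1 now proves (4). The version without (1) follows in the same way, using $H_\infty\le d_K\tau(0)$. □

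## E COMPLETE ORACLE LOWER-BOUND PROOF

*Proof of Theorem 8. Step 1: the arrangements.* Fix a path on $D$ vertices and partition it into dyadic blocks. For $v$ on the path, let $Q_k(v)$ be the block of size $k$ containing $v$. Define $\nu^v$ by assigning ranks, where rank $r$ has mean $\mu^\star-d_r$:

- rank one goes to $v$;
- ranks $k/2+1,\dots,k$ go to the *shell* $Q_k(v)\setminus Q_{k/2}(v)$, in order of distance from $v$ along the path;
- the remaining vertices are ranked in a fixed order in which each is adjacent to the path or to an earlier vertex.

The best $r$ arms are connected for every $r$, so $\nu^v\in\mathcal U(\mu)$. The means outside $Q_k(v)$ depend on $v$ only through $Q_k(v)$. Draw $v$ uniformly and fix any policy.

*Step 2: one scale.* Fix $k\in\mathcal K$ and condition on $Q_k(v)=Q$. Let $\mathbb P_0$ be the law obtained by lowering all means in $Q$ to $\mu^\star-d_k$. For $u\in Q$, put $f_v(u)=(\nu^v_u-\mu^\star+d_k)/\sigma$.

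The function $\phi(r)=\min\{1,(d_k-d_r)^2/\sigma^2\}$ is nonincreasing on $r\le k$. A fixed $u$ has rank one for one value of $v$, and rank in $(m/2,m]$ for $m/2$ values of $v$. Therefore
$$\frac1k\sum_{v\in Q}\min\{1,f_v(u)^2\}\le\frac1k\Big[\phi(1)+\sum_{m=2,4,\dots,k}\frac m2\,\phi\big(\tfrac m2+1\big)\Big]\le2W_k.\tag{7}$$
The last step bounds the term $m=2$ by $\phi(1)$, and each later term by $2\sum_{m/4<r\le m/2}\phi(r)$.

Take an integer $n\ge1$ with $(n-1)W_k\le1/32$. Let $F_v$ be the event that the policy makes $n$ pulls in $Q$ by time $T$, and more than half of the first $n$ lie in $Q_{k/2}(v)$. Stop the history just after the $n$-th pull in $Q$ is chosen, or at time $T$. This history determines $F_v$ and contains at most $n-1$ rewards from $Q$.

Let $O_v$ be the event that one of those rewards comes from an arm with $f_v>1$. Let $\widetilde{\mathbb P}_v$ be the law with $f_v$ clipped at one. The true and clipped laws agree on $O_v^c$. Pinsker's inequality for the stopped history gives
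$$\mathbb P_v(F_v)\le\widetilde{\mathbb P}_v(F_v\cup O_v)\le\mathbb P_0(F_v)+\mathbb P_0(O_v)+\sqrt{\mathrm{KL}(\mathbb P_0,\widetilde{\mathbb P}_v)/2}.$$

Average over $v\in Q$. The first term averages to at most $1/2$, since only one half of $Q$ can hold a strict majority. By (7), the second averages to at most $2(n-1)W_k\le1/16$. By the chain rule and (7), the divergence averages to at most $(n-1)W_k$, so the third averages to at most $1/8$. Hence $F_v$ fails with probability at least $1/4$.

*Step 3: adding scales.* Choose $t_k\in[0,1/W_k]$ with $\sum_kt_k\le T$. For $t_k>0$, apply Step 2 with $n=\lceil t_k/32\rceil$, and write $d_k'=d_{k/2+1}$.

When the event fails at scale $k$, either the shell receives at least $t_k/64$ pulls, or at least $T/2$ pulls lie outside $Q_k(v)$. All these pulls have gap at least $d_k'$. The shells are disjoint, so scales of the first kind satisfy $\sum t_kd_k'\le64R_T$. Scales of the second kind have $d_k'\le2R_T/T$, so they satisfy $\sum t_kd_k'\le2R_T$. Taking expectations gives
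$$\sum_{k\in\mathcal K}t_kd_k'\le264\,R_T^\circ.\tag{8}$$

*Step 4: comparison with $\Phi_T$.* Define $t_k$ by $\sum_{m\ge k}t_m=\min\{T,\sum_{m\ge k}1/W_m\}$, with both sums over $\mathcal K$. Then $\Phi_T=\sum_kt_kd_k$. By (8), scales with $d_k'\ge d_k/2$ contribute at most $528R_T^\circ$.

At any other scale, $d_{k/2}<d_k/2$, so $W_k\ge1/(8h(d_k))$. Thus
$$t_kd_k\le16(d_k-d_{k/2})\min\{T,h(d_k)\}.$$
Since $h$ is decreasing, Lemma 10 bounds the sum of these terms by $64H_T$.

Finally, suppose $d_K\le\sigma$ and $T\ge\sigma^2/d_2^2$. Then $H_T\le2\sigma^2/d_2$. Applying (8) with only $t_2=\sigma^2/d_2^2$ nonzero gives the second claim. □

## F COMPLETE PROOF OF THE PRICE OF ADAPTATION

*Proof of Theorem 9.* Standard Gaussian noise satisfies (1) with $\sigma=1$. The upper bound follows from (3), Theorem 8 and $K\le T$. It remains to prove the lower bound.

*Step 1: an oracle policy.* Let $T\ge4$. Suppose at least a fraction $p$ of the arms have gap at most $1/T$, and all other gaps lie in $[1,2]$. Draw an arm uniformly, play it until the running sum of $X-\mu^\star+1/2$ becomes negative, and repeat.

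On a near-optimal arm, this Gaussian walk has drift at least $1/4$. It stays nonnegative forever with probability bounded below by an absolute constant. On any other arm the drift is at most $-1/2$, and the expected exit time is bounded. The expected number of draws is $O(1/p)$. Since $H_T\le3$, there is an absolute constant $C_0$ with
$$R_T^\circ+H_T\le C_0/p.\tag{9}$$

*Step 2: the instances.* Let $J$ consist of $\lfloor\ell/2\rfloor\ge\ell/3$ leaves of a spanning tree with $\ell$ leaves. The set $V\setminus J$ is connected, has at least $K/2$ arms, and contains a neighbor of every $j\in J$.

In the instance $\mu$, arms of $J$ have mean $-1$. The other arms have distinct means in $[-1/T,0]$, decreasing from zero along a breadth-first order. For $j\in J$, obtain $\mu^j$ by raising arm $j$ to mean one and reordering the values on $V\setminus J$ breadth-first from a neighbor of $j$.

In all these instances, every suboptimal arm has a strictly better neighbor. By (9), the benchmark is at most $2C_0$ on $\mu$ and at most $C_0K$ on $\mu^j$.

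*Step 3: change of measure.* Let a policy have worst-case ratio $\rho$. We may assume $\rho\le\ell\log T$. If $T_j$ counts the pulls of $j$, Markov's inequality gives
$$\mathbb P_\mu(T_j>T/2)+\mathbb P_{\mu^j}(T_j\le T/2)\le\frac{4C_0K\rho}T\le\frac{4C_0K^2\log T}T.$$
The divergence between the two history laws is at most $2\mathbb E_\mu T_j+1/2$. The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ for every event $A$ (Lattimore & Szepesvári, 2020, Theorem 14.2). It yields
$$2\mathbb E_\mu T_j+\frac12\ge\log\frac T{8C_0K^2\log T}.$$
For $T\ge\max\{K^4,T_0\}$ with $T_0$ large enough, this implies $\mathbb E_\mu T_j\ge\frac16\log T$. Summing over $J$ gives
$$2C_0\rho\ \ge\ \mathbb E_\mu R_T\ \ge\ \frac{\ell\log T}{18}.\qquad\square$$
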